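# Vector-Valued Least-Squares Regression Beyond the Scalar Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the structure of an infinite dimensional output improves the learning rate of kernel least-squares regression. Up to factors that depend only on the inputs, the constant in front of the classical minimax rate is the trace of a weighted operator geometric mean of the signal and of the noise covariance. It vanishes exactly when these two operators are mutually singular, which is the generic case in infinite dimension. The classical rate can then be beaten, and we find the new minimax exponents, which range from the scalar one to the parametric one. A single reduced-rank estimator, which knows neither operator, attains these bounds. Ridge regression followed by an orthogonal projection does not. The faster rates carry over to structured prediction.

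## 1 Introduction

Functional responses, conditional mean embeddings and surrogate methods for structured prediction all lead to a regression problem

$$y=h^*(x)+\epsilon,\qquad h^*(x)=H\phi(x),$$

where $y$ lies in a Hilbert space $\mathcal Y$, $\phi$ is the feature map of a kernel, and $H$ is a Hilbert–Schmidt operator. If the input covariance has eigenvalues of order $k^{-1/r}$, kernel ridge regression has excess risk of order $n^{-w}$, with $w=1/(1+r)$. This is also the rate for a scalar output, and it is minimax optimal (Caponnetto and De Vito, 2007; Li et al., 2022).

Brogat-Motte et al. (2022) asked what can be gained from regular outputs. They compared the shape of the signal with that of the noise covariance $E$. For a concentrated signal and a diffuse noise, they showed that projecting the ridge estimator on a learned subspace improves the constant in its bound. The exponent is unchanged, and two questions remain. How large is the best possible gain? Can the outputs improve the rate itself? We answer both.

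Our first contribution is an estimator that competes with every linear filter of the outputs, whether or not it is a projection (Theorem 1). In particular, its excess risk is at most of the order of

$$\inf_G\Big\{\mathbb E\|Gy-h^*(x)\|^2+(1+\|G\|_{\rm HS}^2)\frac{\log^3n}{n}\Big\}.$$

Thus predicting $h^*(x)$ from $x$ is no harder than recovering it linearly from $y$, although no clean output is ever observed.

Our second contribution identifies the best gain (Theorem 2). Over the problems with $HH^*\preceq A$ and $E\preceq\Sigma$, the asymptotic minimax constant in front of $n^{-w}$ is of order $\operatorname{Tr}(A\,\#_w\,\Sigma)$, where $\#_w$ is the weighted geometric mean. The rate improves if and only if

$$\operatorname{ran}A^{1/2}\cap\operatorname{ran}\Sigma^{1/2}=\{0\}.$$

For a nonzero signal and a nondegenerate noise, this is impossible in finite dimension. In infinite dimension it is generic.

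Our third contribution gives the minimax exponents in this singular regime (Theorem 3). For an arbitrary bounded kernel, the rate $n^{-1/2}$ becomes $n^{-1/(2-\theta)}$, where $\theta\in(0,1)$ measures how well signal and noise can be separated. To our knowledge, these are the first rates for this model in which output structure beats the scalar minimax exponent with noise in every direction.

**Outline.** Section 2 defines the estimator. Section 3 states the bounds, and Section 4 applies them to structured prediction. Proofs are in Appendix A.

## 2 Problem Setting and Proposed Estimator

**Vector-valued least-squares regression.** Let $\mathcal Y$ be a separable real Hilbert space. Let $k$ be a measurable kernel on $\mathcal X$ with $k(x,x)\le\kappa^2$, separable reproducing kernel Hilbert space $\mathcal H_x$, and feature map $\phi$. For a distribution $\rho$ on $\mathcal X\times\mathcal Y$, put $h^*(x)=\mathbb E[y|x]$ and $\epsilon=y-h^*(x)$. The noise may depend on $x$. The excess risk of $h$ is $\mathcal E(h)=\mathbb E_x\|h(x)-h^*(x)\|^2$. With $(a\otimes b)u=\langle b,u\rangle a$, we set

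$$C=\mathbb E[\phi(x)\otimes\phi(x)],\qquad M=\mathbb E[h^*(x)\otimes h^*(x)],\qquad E=\mathbb E[\epsilon\otimes\epsilon].$$

We write $\mu_j(\cdot)$ for the $j$-th largest eigenvalue, $\|\cdot\|_\infty$ for the operator norm, and

$$\mathcal N(\lambda)=\operatorname*{ess\,sup}_x\,\langle\phi(x),(C+\lambda I)^{-1}\phi(x)\rangle\le\kappa^2/\lambda .$$

**Linear denoising error.** For a trace-class $S\succeq0$ and a bounded $N\succeq0$ on $\mathcal Y$, let

$$\mathsf D(S,N)=\inf_G\ \operatorname{Tr}\big((I-G)S(I-G)^*\big)+\operatorname{Tr}(GNG^*).\tag{1}$$

Here and below, $G$ ranges over the Hilbert–Schmidt operators on $\mathcal Y$. This is the error of the Wiener filter, that is, the trace of the parallel sum of $S$ and $N$ (Anderson and Duffin, 1969).

By definition, $\mathsf D$ is nondecreasing in both arguments, $\mathsf D(aS,aN)=a\mathsf D(S,N)$ for $a>0$, and $\mathsf D(S,N)\le\operatorname{Tr}S$. Also $\mathsf D(S,N+tI)\downarrow\mathsf D(S,N)$ as $t\downarrow0$, and

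$$\mathsf D(M,E+tI)=\inf_G\ \mathbb E\|Gy-h^*(x)\|^2+t\|G\|_{\rm HS}^2 .$$

**Geometric mean.** Let $A,\Sigma\succeq0$ be trace class and $T=(A+\Sigma)^{1/2}$. On $\mathcal Y_0=\overline{\operatorname{ran}}\,T$ there is a unique $0\preceq X\preceq I$ with $A=TXT$ and $\Sigma=T(I-X)T$. For $w\in(0,1)$, the weighted geometric mean is

$$A\,\#_w\,\Sigma=T\,X^{1-w}(I-X)^w\,T\tag{2}$$

(Pusz and Woronowicz, 1975; Kubo and Ando, 1980). It equals $A^{1-w}\Sigma^w$ when the operators commute. Following Ando (1976), we call $A$ and $\Sigma$ *mutually singular* if $\operatorname{ran}A^{1/2}\cap\operatorname{ran}\Sigma^{1/2}=\{0\}$.

**Related works.** Lower bounds for Hilbert-valued outputs are usually proved by reduction to a scalar response (Lian, 2015; Li et al., 2022), which places the noise along the signal. Low-rank methods improve constants (Luise et al., 2019; Brogat-Motte et al., 2022) or recover the scalar rate on an unknown output subspace (Liu, 2026). Jin et al. (2023) tune a ridge parameter for each direction of a known output basis.

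Whitening the noise before reducing the rank goes back to Anderson (1951). Our estimator also borrows regression on canonical variates (Breiman and Friedman, 1997; Kakade and Foster, 2007) and rank selection by thresholding (Bunea et al., 2011).

The two closest results are finite dimensional. Matsuda (2022) shows that blockwise Efron–Morris shrinkage competes with the best linear filter, and derives exact Pinsker constants. His noise is Gaussian with known covariance, and his remainder is proportional to the output dimension. Leeb and Romanov (2021) relate whitened singular value shrinkage to the Wiener filter, for a noise covariance bounded away from zero. Both settings exclude mutual singularity. In functional classification, singularity of measures is known to permit near perfect prediction (Delaigle and Hall, 2012; Berrendero et al., 2018). There the curve is observed at test time, whereas here it is the object to predict.

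**Proposed least-squares estimator.** We observe $3n$ independent pairs, with $n\ge3000$, split into three parts of size $n$. The estimator uses only $\kappa$ and the bound $Q$ of Assumption 1 below. Put

$$s=5\log n,\qquad \tau=10^6\,Q^2\,\frac{\log^2n}{n},\qquad\lambda_\ell=2^{-\ell}\kappa^2,$$

and let $L\ge0$ be the largest integer with $\lambda_L\ge64\kappa^2s/n$. Let $(e_i)$ be the canonical basis of $\mathbb R^n$. From the first part of the sample, form

$$K=\tfrac1n\big(k(x_i,x_j)\big)_{i,j},\qquad k_x=\tfrac1{\sqrt n}\big(k(x_i,x)\big)_i,\qquad Y=\tfrac1{\sqrt n}\sum_iy_i\otimes e_i .$$

1. *Bands.* For $1\le\ell\le L$, let $\Pi_\ell$ be the spectral projection of $K$ on $(\lambda_\ell,2\lambda_\ell]$, and let $t_\ell=\max_i(\Pi_\ell)_{ii}$. Put $\Pi=\sum_\ell\Pi_\ell$.

2. *Whitening and thresholding.* Put $\hat E=Y(I-\Pi)Y^*$ and $\hat N_\ell=10(t_\ell\hat E+\tau I)$. Let $R_\ell$ be the projection on the right singular vectors of $\hat N_\ell^{-1/2}Y\Pi_\ell$ with singular value greater than 2.

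3. *Refitting.* For $0\le m\le L$, put
$$R^{(m)}=\sum_{\ell\le m}\Pi_\ell+\sum_{\ell>m}R_\ell,\qquad p_m=\operatorname{rank}R^{(m)},\qquad F_m(x)=R^{(m)}K^\dagger k_x .$$
On the second part, regress $y$ linearly on $F_m(x)$ by minimum-norm least squares. Project the predictions on the ball of radius $Q$, and call the result $h_m$.

4. *Selection.* Let $\hat m$ minimize the mean squared error of $h_m$ on the third part plus $Q^2p_m/n$. Return $\hat h=h_{\hat m}$.

The predictions of $\hat h$ lie in a subspace of dimension at most $\hat p=p_{\hat m}$.

**Remark 1.** Only Gram matrices are needed. With $K_y=Y^*Y$, one has $Y^*\hat N_\ell^{-1}Y=\frac1{10}K_y\big(t_\ell(I-\Pi)K_y+\tau I\big)^{-1}$. Training takes $O(n^3\log n)$ operations. The numerical constants are chosen for the proofs and are not optimized.

## 3 Theoretical Analysis

Section 3.1 gives the assumptions and Section 3.2 the main results. Section 3.3 quantifies the gain in rate.

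### 3.1 Assumptions

**Assumption 1 (attainable case).** $\|y\|\le Q$ almost surely, and $h^*=H\phi$ with $\kappa\|H\|_{\rm HS}\le Q$.

This is the only assumption of Theorem 1.

**Assumption 2 (capacity).** There are $r\in(0,1]$ and $c_0>0$ such that $\mathcal N(\lambda)\le c_0\lambda^{-r}$ for all $\lambda>0$. We put $w=1/(1+r)$.

It always holds with $r=1$ and $c_0=\kappa^2$.

**Assumption 3 (sharp capacity).** There is $c_1>0$ such that $\mu_k(C)\ge c_1k^{-1/r}$ for all $k$.

It is used only for lower bounds. For $r<1$, Assumptions 2 and 3 both hold for the Sobolev kernel of order $1/(2r)$ on the circle with uniform inputs.

**Assumption 4 (separation of signal and noise).** There are $\theta\in(0,1)$ and $c_2>0$ such that $\mathsf D(HH^*,E+tI)\le c_2t^\theta$ for all $t>0$.

It asks for filters of moderate norm that nearly preserve the signal and nearly remove the noise. The limiting case $\theta=0$ always holds. Neither operator needs to have finite rank.

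**Example 1 (jumps observed in continuous noise).** Let $\mathcal Y=L^2[0,1]$, and let $z_1,z_2,\dots$ be the dyadic points $\frac12,\frac14,\frac34,\frac18,\dots$ Suppose that, for some $\gamma\in(0,1]$,

$$h^*(x)=\sum_jf_j(x)\mathbf 1_{[z_j,1]},\qquad\|f_j\|_{\mathcal H_x}\le2^{-j},\qquad\mathbb E|\epsilon(z)-\epsilon(z')|^2\le|z-z'|^{2\gamma}.$$

Then Assumption 4 holds for every $\theta<2\gamma/(2\gamma+1)$ (Appendix A.8). A bounded noise with the covariance of the Brownian bridge has $\gamma=1/2$ and an injective $E$. The operator $M$ is also injective if the $f_j$ are nonzero and orthogonal in $L^2(\rho_{\mathcal X})$.

### 3.2 Main Results

We control the risk and the rank together through $\mathcal R_n=\mathbb E[\mathcal E(\hat h)+Q^2\hat p/n]$.

**Theorem 1 (Learning bounds).** *There is an absolute constant $c$ such that, under Assumption 1,*

$$\mathcal R_n\le c\inf_G\Big\{\mathbb E\|(I-G)h^*(x)\|^2+\kappa\|H\|_{\rm HS}\sqrt{\frac{\mathbb E\|G\epsilon\|^2}{n}}+(1+\|G\|_{\rm HS}^2)\frac{Q^2\log^3n}{n}\Big\}.\tag{3}$$

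*Moreover, for every $0\le m\le L$,*

$$\mathcal R_n\le c\,Q^2\,\frac{\mathcal N(\lambda_m)+\log n}{n}+c\sum_{\ell=m+1}^L\mathsf D\Big(\lambda_\ell HH^*,\ \frac{\mathcal N(\lambda_\ell)}{n}E+\tau I\Big).\tag{4}$$

Take for $G$ the projection $P$ on the first $p$ eigenvectors of $M$. The three terms of (3) are then of order

$$\sum_{j>p}\mu_j(M),\qquad\sqrt{\operatorname{Tr}(PE)/n},\qquad p\log^3n/n .$$

In expectation and up to logarithms, this contains the main bound of Brogat-Motte et al. (2022). It needs neither their output source condition, nor their diffuse noise assumption, nor their lower bound on $\mu_{p+1}(M)$. Oblique filters $G$ can do much better than projections.

*Sketch of the proof.* In each band, the realized noise is dominated by $\hat N_\ell$ in the Löwner order. The key point is that the logarithms multiply only the identity and not the noise covariance (Lemma 1). Given this domination, the discarded signal and the retained rank are both controlled by $\mathsf D$ (Lemma 2). Refitting costs $Q^2/n$ per retained feature (Lemma 3).

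We now fix the kernel and the input distribution. For a class $\mathcal P$ of distributions with this marginal, let $\mathfrak M_n(\mathcal P)=\inf_{\tilde h}\sup_{\mathcal P}\mathbb E\,\mathcal E(\tilde h)$, the infimum being over all estimators based on $3n$ pairs. For trace-class $A,\Sigma\succeq0$, let $\mathcal P(A,\Sigma)$ be the class defined by Assumption 1 and

$$HH^*\preceq A,\qquad E\preceq\Sigma .$$

For this class we take $Q\ge\kappa\sqrt{\operatorname{Tr}A}+\sqrt{\operatorname{Tr}\Sigma}$.

**Theorem 2 (Minimax risk).** *Under Assumptions 2 and 3, there are $c_-,c_+>0$, depending only on $r,c_0,c_1$, such that for all $A$ and $\Sigma$,*

$$c_-\operatorname{Tr}(A\,\#_w\,\Sigma)\le\liminf_nn^w\,\mathfrak M_n(\mathcal P(A,\Sigma))\le\limsup_nn^w\sup_{\mathcal P(A,\Sigma)}\mathcal R_n\le c_+\operatorname{Tr}(A\,\#_w\,\Sigma).$$

The lower bound applies to estimators that know $A$ and $\Sigma$, whereas $\hat h$ knows neither these operators nor $r$. By Hölder's inequality, $\operatorname{Tr}(A\#_w\Sigma)\le(\operatorname{Tr}A)^{1-w}(\operatorname{Tr}\Sigma)^w$. The right side is the constant in the usual ridge bound.

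**Corollary 1 (When the outputs improve the rate).** *In the setting of Theorem 2, $\mathfrak M_n(\mathcal P(A,\Sigma))=o(n^{-w})$ if and only if $A$ and $\Sigma$ are mutually singular. If $\dim\mathcal Y=\infty$ and $\Sigma$ is fixed, the operators $H_0$ for which $H_0H_0^*$ and $\Sigma$ are mutually singular form a dense $G_\delta$ set in Hilbert–Schmidt norm.*

**Remark 2 (Diffuse noise).** Brogat-Motte et al. (2022) assume $aM^{1-\gamma}\preceq E$ for some $a>0$ and $\gamma\in[0,1]$. Then $\operatorname{ran}M^{1/2}$ lies in both $\operatorname{ran}H$ and $\operatorname{ran}E^{1/2}$. If $M\ne0$, no estimator can improve the exponent on $\mathcal P(HH^*,E)$. Gains in rate occur only outside their assumption.

### 3.3 Polynomial Separation Rates

Let $\mathcal P_\theta$ be the class defined by Assumptions 1 and 4. We also consider classes defined by the denoising error of the outputs themselves. Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing and concave, with $\omega(t)\ge2t$ for small $t$. Let $\mathcal P_\omega$ be defined by Assumption 1 and $\mathsf D(M,E+tI)\le\omega(t)$ for all $t>0$.

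**Theorem 3 (Minimax rates for separated outputs).** *Let $\dim\mathcal Y=\infty$ and let Assumptions 2 and 3 hold. The following bounds hold for large $n$, with constants independent of $n$.*

*(a) With $\zeta$ defined by $\dfrac1\zeta=\dfrac1r+\dfrac1{1-\theta}$,*

$$n^{-1+\zeta}\lesssim\mathfrak M_n(\mathcal P_\theta)\le\sup_{\mathcal P_\theta}\mathcal R_n\lesssim n^{-1+\zeta}\log^{2\theta}n .$$

*(b) With $\omega_n=\min\{\omega(1/n),n^{-w}\}$,*

$$\omega_n\lesssim\mathfrak M_n(\mathcal P_\omega)\le\sup_{\mathcal P_\omega}\mathcal R_n\lesssim\omega_n\log^3n .$$

The exponent $1-\zeta$ increases from $w$ to 1 as $\theta$ goes from 0 to 1. Part (b) shows that the price $\|G\|_{\rm HS}^2/n$ paid in (3) for not knowing the filter is necessary, up to logarithms.

**Remark 3 (Arbitrary bounded kernels).** The upper bounds do not use Assumption 3. For $r=1$, part (a) gives the rate $n^{-1/(2-\theta)}$ up to logarithms. In Example 1 with $\gamma=1/2$, this is $n^{-2/3+o(1)}$ instead of $n^{-1/2}$. The lower bounds of Theorem 3 also hold for $r=1$ if the supremum includes the kernel and the input distribution. It suffices to take $\phi(x)$ uniform on $2d$ orthogonal vectors of norm $\kappa$ in the proof.

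**Comparison with projected ridge regression.** No choice of output subspace gives these rates.

**Proposition 1.** *In the setting of Theorem 2, suppose that $\operatorname{Tr}(A\Sigma)>0$. Let $\tilde h$ be the kernel ridge estimator with a deterministic parameter $\lambda(n)\ge\kappa^2\log n/n$. For any data-dependent orthogonal projection $\hat P$ on $\mathcal Y$,*

$$\sup_{\mathcal P(A,\Sigma)}\mathbb E\,\mathcal E(\hat P\tilde h)\gtrsim n^{-w}\quad\text{for large }n.$$

Take $A=HH^*\neq0$ and $\Sigma=E$ from Example 1, with the Brownian bridge covariance. Since $\mathsf D$ is monotone, $\mathcal P(A,\Sigma)\subset\mathcal P_\theta$ for every $\theta<1/2$. On this fixed class, $\hat h$ is therefore polynomially faster than full-rank and reduced-rank ridge regression.

**Take-home message.** The statistical value of output structure depends on the relative position of signal and noise, which their eigenvalues do not determine. Only their common part, measured by the geometric mean, is paid for at the scalar rate.

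## 4 Application to Structured Prediction

Let $\mathcal Z$ be a compact metric space and $\psi:\mathcal Z\to\mathcal Y$ a continuous embedding with $\|\psi\|\le Q$. The structured risk is $\mathcal L(f)=\mathbb E\|\psi(f(x))-\psi(z)\|^2$, with minimizer $f^*$. We compute $\hat h$ from the outputs $y=\psi(z)$, and decode by $\hat f(x)\in\arg\min_{z'}\|\psi(z')-\hat h(x)\|$.

**Corollary 2 (Excess risk of the structured predictor).** *Under Assumption 1, $\mathbb E\,\mathcal L(\hat f)-\mathcal L(f^*)\le4Q\sqrt{\mathcal R_n}$. If Assumptions 2 and 4 also hold, then*

$$\mathbb E\,\mathcal L(\hat f)-\mathcal L(f^*)\lesssim n^{-(1-\zeta)/2}\log^\theta n,\qquad\mathbb E\,\hat p\lesssim n^\zeta\log^{2\theta}n .$$

*Proof.* We use the comparison argument of Ciliberto et al. (2016). The excess loss at $x$ is $\|\psi(\hat f(x))-h^*(x)\|^2-\|\psi(f^*(x))-h^*(x)\|^2$. The same difference with $\hat h$ in place of $h^*$ is nonpositive. Subtracting it bounds the excess loss by

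$$2\langle\psi(\hat f(x))-\psi(f^*(x)),\hat h(x)-h^*(x)\rangle\le4Q\|\hat h(x)-h^*(x)\|.$$

Jensen's inequality and the upper bound of Theorem 3(a) conclude. ∎

For every bounded kernel and every $\theta>0$, this is faster than the usual $n^{-1/4}$. After precomputation, scoring $N$ candidates costs $O(\hat p(n+N))$ per test point.

## 5 Conclusion

The geometric mean of signal and noise determines the gain available from the outputs in kernel least-squares regression. When it vanishes, the scalar rate is no longer optimal, and whitened rank reduction attains the faster rates adaptively. The exact constant in Theorem 2 and the logarithmic factors in Theorem 3 remain open. We have not studied the practical calibration of $\tau$.

## Appendix A. Proofs of the Learning Bounds

Appendices A.1 to A.4 prove Theorem 1. Appendix A.5 gives two tools for the minimax bounds, which are proved in A.6 and A.7. Appendix A.8 contains the concentration inequalities and checks Example 1.

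### A.1 Notations and Definitions

All empirical quantities refer to the first part of the sample. Let $S_nf=n^{-1/2}(f(x_i))_i$ and $C_n=S_n^*S_n$, so that $K=S_nS_n^*$ and $k_x=S_n\phi(x)$. Write $Y=\Theta+\Xi$, with

$$\Theta=HS_n^*,\qquad\Xi=\tfrac1{\sqrt n}\sum_i\epsilon_i\otimes e_i .$$

Then $\mathbb E\,\Theta\Theta^*=M$, $\mathbb E\,\Xi\Xi^*=E$ and $\|\epsilon_i\|\le2Q$.

The definition of the bands gives $S_n^*\Pi_\ell S_n\preceq2\lambda_\ell I$, $S_n^*(I-\Pi)S_n\preceq\lambda_LI$ and $\Pi\preceq K/\lambda_L$. Since $64\kappa^2s/n\le\lambda_L<128\kappa^2s/n$ and $K_{ii}\le\kappa^2/n$, we always have

$$\Theta\Pi_\ell\Theta^*\preceq2\lambda_\ell HH^*,\qquad\|\Theta(I-\Pi)\|_{\rm HS}^2\le\lambda_L\|H\|_{\rm HS}^2\le\frac{128Q^2s}{n}\le\tau,\qquad t_\ell\le\max_i\Pi_{ii}\le\frac1{64s}.\tag{5}$$

### A.2 Thresholding in One Band

We first bound the noise in a band by a multiple of its covariance.

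**Lemma 1 (Noise in a band).** *Let $z_1,\dots,z_n\in\mathcal Y$ be independent and centered, with $\|z_i\|\le b$, and let $V=\sum_i\mathbb E[z_i\otimes z_i]$. Let $s\ge1$, and let $\Pi$ be an orthogonal projection of $\mathbb R^n$ with $\max_i\Pi_{ii}\le t\le1/s$. With probability at least $1-48n^3e^{-s}$,*

$$\sum_{i,j}\Pi_{ij}\,z_i\otimes z_j\preceq2\,(tV+10^4b^2s^2I).$$

*Proof.* Put $g_i=(tV+10^4b^2s^2I)^{-1/2}z_i$ and $\beta=1/(100s)$. Then $\|g_i\|\le\beta$ and $t\sum_i\mathbb E[g_i\otimes g_i]\preceq I$. We show that $\sum_{i,j}\Pi_{ij}g_i\otimes g_j$ has norm at most 2.

*Diagonal terms.* Lemma 7, applied to the vectors $\Pi_{ii}^{1/2}g_i$, bounds the norm of the diagonal sum by $3/2+32\beta^2s\le1.51$.

*Off-diagonal terms.* We use the standard decoupling over subsets $J\subset\{1,\dots,n\}$:

$$\sum_{i\ne j}\Pi_{ij}\,g_i\otimes g_j=4\cdot2^{-n}\sum_JO_J,\qquad O_J=\sum_{i\in J}g_i\otimes u_i,\qquad u_i=\sum_{j\notin J}\Pi_{ij}g_j .$$

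Fix $J$. We apply Lemma 6 in three ways.

- We have $|\Pi_{ij}|\le t$ and $\sum_j\Pi_{ij}^2\le t$. The summands of $u_i$ are bounded by $\beta t$, and the variance is at most $\beta^2t$. Hence $\|u_i\|\le5\beta\sqrt{ts}$ for every $i\le n$.

- Let $U=\sum_{i\le n}u_i\otimes e_i=\sum_{j\notin J}g_j\otimes\Pi e_j$. Its summands are bounded by $\beta\sqrt t$. Its two variances are at most $\sum_j\Pi_{jj}\mathbb E[g_j\otimes g_j]\preceq I$ and $\beta^2\Pi\preceq I$. Hence $\|U\|_\infty\le5\sqrt s$.

- Condition on values of $(g_j)_{j\notin J}$ that satisfy these bounds. The summands of $O_J$ are independent, centered and bounded by $5\beta^2$. The two variances are at most $\sum_i\|u_i\|^2\mathbb E[g_i\otimes g_i]$ and $\beta^2UU^*$, and both are at most $25\beta^2sI$. Hence $\|O_J\|_\infty\le10\beta s+15\beta^2s\le0.11$.

For each $J$, the last bound thus fails with probability at most $12n(n+2)e^{-s}$. By Markov's inequality, it fails for more than a fraction $1/n$ of the subsets with probability at most $12n^2(n+2)e^{-s}$.

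We always have $\|O_J\|_\infty\le n\beta^2$, since $O_J$ is a product of $\Pi$ and two operators of norm at most $\beta\sqrt n$. Outside the exceptional event, the off-diagonal sum therefore has norm at most $4(0.11+\beta^2)\le0.45$. ∎

The next lemma is deterministic.

**Lemma 2 (Whitened thresholding).** *Let $\Theta,\Xi:\mathbb R^n\to\mathcal Y$, and let $N$ be bounded with $N\succeq\tau I$ and $N\succeq\Xi\Xi^*$. Let $R$ be the projection on the right singular vectors of $N^{-1/2}(\Theta+\Xi)$ with singular value greater than 2. Then*

$$\|\Theta(I-R)\|_{\rm HS}^2\le10\,\mathsf D(\Theta\Theta^*,N),\qquad\tau\operatorname{rank}R\le2\,\mathsf D(\Theta\Theta^*,N).$$

*Proof.* Since $\|N^{-1/2}\Xi\|_\infty\le1$, we have $\|N^{-1/2}\Theta(I-R)\|_\infty\le3$. So, for every $G$,

$$\|\Theta(I-R)\|_{\rm HS}\le\|(I-G)\Theta\|_{\rm HS}+3\|GN^{1/2}\|_{\rm HS}.$$

The Cauchy–Schwarz inequality and (1) give the first claim.

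Let $B=N^{-1/2}\Theta\Theta^*N^{-1/2}$. By Weyl's inequality, $B$ has at least $\operatorname{rank}R$ eigenvalues greater than 1. Completing the square in (1) gives $\mathsf D(S,N)=\operatorname{Tr}(S-S(S+N)^{-1}S)$. Hence

$$\mathsf D(\Theta\Theta^*,N)=\operatorname{Tr}\big(NB(I+B)^{-1}\big)\ge\tau\operatorname{Tr}\big(B(I+B)^{-1}\big)\ge\tfrac\tau2\operatorname{rank}R.\qquad∎$$

### A.3 Refitting

The following leave-one-out argument is that of Mourtada et al. (2021), who build on Forster and Warmuth (2002). We include it for Hilbert-valued outputs.

**Lemma 3 (Clipped least squares).** *Let $\|y\|\le Q$, and let $F$ be a fixed feature map of dimension $p$. Let $h$ be the minimum-norm least-squares fit of $y$ on $F(x)$ from $n$ pairs, with predictions projected on the ball of radius $Q$. Then, for every linear map $B$,*

$$\mathbb E\,\mathcal E(h)\le\mathcal E(BF)+8Q^2p/n .$$

*Proof.* Draw $n+1$ pairs. Let $g$ be the unprojected fit on all of them. Let $g_{-j}$ be the fit without pair $j$, and $\bar g_{-j}$ its projected version. The leverages $l_j\in[0,1]$ sum to at most $p$, and

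$$y_j-g(x_j)=(1-l_j)\big(y_j-g_{-j}(x_j)\big),$$

where both sides vanish if $l_j=1$. Projection brings a prediction closer to $y_j$, and within distance $2Q$ of it. Therefore

$$\|y_j-g(x_j)\|^2\ge\|y_j-\bar g_{-j}(x_j)\|^2-8Q^2l_j .$$

Average over $j$ and take expectations. The left side is at most the risk of $BF$. By exchangeability, the first term on the right becomes the expected risk of $h$. ∎

### A.4 Proof of Theorem 1

In this proof, $\lesssim$ hides absolute constants.

**A good event.** Let $\bar E=\frac1n\sum_i\mathbb E[\epsilon_i\otimes\epsilon_i|x_i]$. Apply Lemma 7 to the vectors $\phi(x_i)/\sqrt n$. Conditionally on the inputs, apply Lemmas 1 and 7 to the vectors $\epsilon_i/\sqrt n$. Here $b=2Q/\sqrt n$, so $10^4b^2s^2=\tau$, and (5) gives the condition on the diagonal. On an event $\Omega$ with $\mathbb P(\Omega^c)\lesssim1/n$, we obtain, for all $\ell$,

$$C\preceq2C_n+\lambda_LI,\qquad\Xi\Xi^*\succeq\tfrac12\bar E-\tau I,\qquad\Xi\Pi\Xi^*\preceq\tfrac1{32}\bar E+2\tau I,\qquad\Xi\Pi_\ell\Xi^*\preceq2(t_\ell\bar E+\tau I).\tag{6}$$

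The next three steps take place on $\Omega$.

**Leverages.** We have $\sum_{j\le\ell}\Pi_j\preceq2K(K+\lambda_\ell I)^{-1}$. The $i$-th diagonal entry of the right side is

$$\tfrac2n\langle\phi(x_i),(C_n+\lambda_\ell I)^{-1}\phi(x_i)\rangle\le4\mathcal N(\lambda_\ell)/n,$$

by the first inequality of (6). Hence

$$t_\ell\le4\mathcal N(\lambda_\ell)/n,\qquad\sum_{\ell\le m}\operatorname{rank}\Pi_\ell\le4\mathcal N(\lambda_m).\tag{7}$$

**Whitening.** Since $\Xi(I-\Pi)=Y(I-\Pi)-\Theta(I-\Pi)$, (5) and (6) give

$$\tfrac25\bar E-3\tau I\preceq\Xi(I-\Pi)\Xi^*\preceq2\hat E+2\tau I .$$

So $\bar E\preceq5\hat E+13\tau I$, and

$$\Xi\Pi_\ell\Xi^*\preceq10t_\ell\hat E+(26t_\ell+2)\tau I\preceq\hat N_\ell .$$

Lemma 2 therefore applies to $\Theta\Pi_\ell$ and $\Xi\Pi_\ell$. Note that $R_\ell\preceq\Pi_\ell$ and $Q^2/n\le\tau$. With $D_\ell=\mathsf D(\Theta\Pi_\ell\Theta^*,\hat N_\ell)$, we get

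$$\|\Theta(\Pi_\ell-R_\ell)\|_{\rm HS}^2\le10D_\ell,\qquad\frac{Q^2}{n}\operatorname{rank}R_\ell\le2D_\ell.\tag{8}$$

In the other direction, $\hat E\preceq2\Xi\Xi^*+2\tau I$ by (5). With (7), this gives

$$\hat N_\ell\preceq80\,\frac{\mathcal N(\lambda_\ell)}{n}\,\Xi\Xi^*+30\tau I.\tag{9}$$

**Approximation by the features.** We have $\Theta F_m=H'\phi$, where $H'=\Theta R^{(m)}K^\dagger S_n$. Put $\Delta=H-H'$. Then $\Delta S_n^*=\Theta(I-R^{(m)})$.

Let $P_n$ be the spectral projection of $C_n$ on $(\lambda_L,\infty)$. Since $\Pi S_n=S_nP_n$, we have $H'=H'P_n$. Therefore

$$\lambda_L\|\Delta\|_{\rm HS}^2=\lambda_L\|\Delta P_n\|_{\rm HS}^2+\lambda_L\|H(I-P_n)\|_{\rm HS}^2\le\|\Delta S_n^*\|_{\rm HS}^2+\lambda_L\|H\|_{\rm HS}^2 .$$

Using (6), then the orthogonality of the bands with (5) and (8),

$$\mathcal E(\Theta F_m)=\operatorname{Tr}(\Delta C\Delta^*)\le3\|\Theta(I-R^{(m)})\|_{\rm HS}^2+\lambda_L\|H\|_{\rm HS}^2\le30\sum_{\ell>m}D_\ell+\frac{512Q^2s}{n}.\tag{10}$$

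**Refitting and selection.** Put $r_m=\mathcal E(h_m)+Q^2p_m/n$, which is always at most $5Q^2$. Apply Lemma 3 conditionally on the first part of the sample. With (7), (8) and (10),

$$\mathbb E\,r_m\lesssim Q^2\,\frac{\mathcal N(\lambda_m)+\log n}{n}+\sum_{\ell>m}\mathbb E[D_\ell\mathbf 1_\Omega].$$

Now condition on the first two parts. The variable $Z_m=\|h_m(x)-y\|^2-\|h^*(x)-y\|^2$ has mean $\mathcal E(h_m)$, and satisfies $|Z_m|\le4Q^2$ and $\mathbb E Z_m^2\le16Q^2\mathcal E(h_m)$. By Bernstein's inequality, with probability $1-O(1/n)$, its mean on the third part is within $\frac12\mathcal E(h_m)+O(Q^2s/n)$ of $\mathcal E(h_m)$ for all $m$. On this event, $r_{\hat m}\le3\min_mr_m+O(Q^2s/n)$.

Finally, bound each $D_\ell$ by using a deterministic $G_\ell$ in (1), and apply (9). For all $m$ and all $(G_\ell)$,

$$\mathcal R_n\lesssim Q^2\,\frac{\mathcal N(\lambda_m)+\log n}{n}+\sum_{\ell>m}\Big\{\mathbb E\|(I-G_\ell)\Theta\Pi_\ell\|_{\rm HS}^2+\frac{\mathcal N(\lambda_\ell)}{n}\operatorname{Tr}(G_\ell EG_\ell^*)+\tau\|G_\ell\|_{\rm HS}^2\Big\}.$$

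**Conclusion.** Using (5) and minimizing over each $G_\ell$ gives (4).

For (3), take $m=0$, so that $\mathcal N(\lambda_0)\le1$. Given $G$ and $\lambda>0$, set $G_\ell=G$ if $\lambda_\ell\ge\lambda$, and $G_\ell=0$ otherwise. The sum is at most

$$\mathbb E\|(I-G)h^*(x)\|^2+4\lambda\|H\|_{\rm HS}^2+\frac{2\kappa^2}{n\lambda}\mathbb E\|G\epsilon\|^2+L\tau\|G\|_{\rm HS}^2 .$$

Take the infimum over $\lambda$ and use $L\le\log_2n$. ∎

### A.5 Geometric Mean and Bayes Risk

With the notation of (2), let $\nu(B)=\operatorname{Tr}(T\mathbf 1_B(X)T)$. This is a finite measure on $[0,1]$, and $\operatorname{Tr}(A\#_w\Sigma)=\int z^{1-w}(1-z)^w\,d\nu(z)$. The following facts belong to the classical theory of operator means. We prove them for completeness.

**Lemma 4.** *Let $w=1/(1+r)$.*

*(i) $\displaystyle\int_0^\infty\mathsf D(uA,u^{-r}\Sigma)\,\frac{du}u=\frac{\pi w}{\sin\pi w}\operatorname{Tr}(A\#_w\Sigma)$.*

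*(ii) Mutual singularity is equivalent to $\operatorname{Tr}(A\#_w\Sigma)=0$, and also to $\mathsf D(A,\Sigma)=0$.*

*(iii) If $\operatorname{Tr}(A\#_w\Sigma)>0$, there are linearly independent $v_1,\dots,v_q$ and numbers $a_j,\sigma_j>0$ such that*

$$\sum_ja_j\,v_j\otimes v_j\preceq A,\qquad\sum_j\sigma_j^2\,v_j\otimes v_j\preceq\Sigma,\qquad\sum_ja_j^{1-w}\sigma_j^{2w}\|v_j\|^2\ge\tfrac14\operatorname{Tr}(A\#_w\Sigma).$$

*Proof.* (i) The operators $F=GT$ are dense among the Hilbert–Schmidt operators from $\mathcal Y_0$ to $\mathcal Y$. So, for $a,b>0$,

$$\mathsf D(aA,b\Sigma)=\min_F\ a\|(T-F)X^{1/2}\|_{\rm HS}^2+b\|F(I-X)^{1/2}\|_{\rm HS}^2=\int\frac{ab\,z(1-z)}{az+b(1-z)}\,d\nu(z).$$

The minimum is attained at $F=aTX(aX+b(I-X))^{-1}$. The claim follows from Tonelli's theorem and the identity

$$\int_0^\infty\frac{z(1-z)}{zu^{1+r}+1-z}\,du=\frac{\pi w}{\sin\pi w}\,z^{1-w}(1-z)^w .$$

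(ii) Both quantities vanish exactly when $\nu((0,1))=0$. Since $T$ is injective on $\mathcal Y_0$, this means that $X$ is a projection. Next, $\operatorname{ran}B=\operatorname{ran}(BB^*)^{1/2}$ for every bounded $B$, so

$$\operatorname{ran}A^{1/2}\cap\operatorname{ran}\Sigma^{1/2}=T\big(\operatorname{ran}X^{1/2}\cap\operatorname{ran}(I-X)^{1/2}\big).$$

The intersection on the right is trivial if $X$ is a projection. Otherwise it contains $\operatorname{ran}X(I-X)\ne\{0\}$.

(iii) Partition $(0,1)$ into countably many intervals on which both $z$ and $1-z$ vary by a factor at most 2. Choose an orthonormal basis in each corresponding spectral subspace of $X$, and let $(g_j)$ be the union of these bases. Put $v_j=Tg_j$; these vectors are linearly independent. Let $a_j$ and $\sigma_j^2$ be the infima of $z$ and $1-z$ on the interval of $g_j$. The three inequalities hold with $\frac12$ in place of $\frac14$. It remains to keep a large enough finite subfamily. ∎

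We now describe the prior used in all lower bounds. Let $(u_k)$ be orthonormal eigenvectors of $C$, with eigenvalues $\mu_k=\mu_k(C)$. Let $\Lambda$ be the law with density $\cos^2(\pi z/2)$ on $[-1,1]$. It is centered, its variance is less than $1/2$, and its Fisher information is $\pi^2$.

Take linearly independent $v_1,\dots,v_q$, numbers $a_j,\sigma_j>0$, and integers $d_j\ge1$. For independent $\vartheta_{jk}\sim\Lambda$, put

$$b_j=d_j^{-1/2}\sum_{d_j<k\le2d_j}\vartheta_{jk}u_k,\qquad H_\vartheta=\sum_j\sqrt{a_j}\,v_j\otimes b_j,\qquad\Sigma'=\sum_j\sigma_j^2\,v_j\otimes v_j .$$

Let $\epsilon=\Sigma'^{1/2}\xi$, where $\xi$ is independent of $(x,\vartheta)$ and has independent $\Lambda$ coordinates in an orthonormal eigenbasis of $\Sigma'$ on its range. Then $\|b_j\|\le1$, $E\preceq\Sigma'$ and $\|\epsilon\|^2\le\operatorname{Tr}\Sigma'$.

**Lemma 5 (Bayes risk).** *In the model $y=H_\vartheta\phi(x)+\epsilon$, every estimator based on $3n$ pairs has Bayes risk at least*

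$$\frac1{\pi^2}\sum_j\|v_j\|^2\,d_j\Big(\frac{d_j}{a_j\mu_{2d_j}}+\frac{3n}{\sigma_j^2}\Big)^{-1}.$$

*Proof.* Project the estimator in $L^2(\rho_{\mathcal X};\mathcal Y)$ on the linear span of the possible targets. This does not increase the loss, which becomes $(\hat\vartheta-\vartheta)^\top W(\hat\vartheta-\vartheta)$. The matrix $W\succeq0$ has diagonal entries $a_j\mu_k\|v_j\|^2/d_j$.

The joint density of the parameter and the data is continuously differentiable and compactly supported in $\vartheta$. The van Trees inequality (Gill and Levit, 1995) gives

$$\mathbb E(\hat\vartheta-\vartheta)(\hat\vartheta-\vartheta)^\top\succeq J^{-1},$$

where $J$ is the sum of the Fisher information matrices of the prior and of the sample.

The $q$ vectors $\bar v_j=\sigma_j\Sigma'^{-1/2}v_j$ satisfy $\sum_j\bar v_j\otimes\bar v_j=I$ on a space of dimension $q$, so they are orthonormal. The noise in $\Sigma'^{-1/2}y$ has information $\pi^2I$. The derivative of the conditional mean of $\Sigma'^{-1/2}y$ in $\vartheta_{jk}$ is $\sqrt{a_j/d_j}\,\sigma_j^{-1}u_k(x)\bar v_j$. Hence $J$ is diagonal, with entries

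$$\pi^2\Big(1+\frac{3n\,a_j\mu_k}{d_j\sigma_j^2}\Big).$$

The Bayes risk is at least $\operatorname{Tr}(WJ^{-1})$, and $\mu_k\ge\mu_{2d_j}$ gives the claim. ∎

### A.6 Proofs of Theorem 2 and Corollary 1

**Upper bound.** Let $\lambda_*=(c_0/n)^w$ and fix $U>1$. For large $n$, there is $m\le L$ with $U\lambda_*\le\lambda_m<2U\lambda_*$. Then $\mathcal N(\lambda_m)/n\le U^{-r}\lambda_*$.

For every $\lambda\in[\lambda_\ell/2,\lambda_\ell]$, the $\ell$-th summand of (4) is at most $2\mathsf D(\lambda A,c_0\lambda^{-r}\Sigma/n+\tau I)$. Integrate against $d\lambda/\lambda$ and substitute $\lambda=u\lambda_*$. Uniformly on $\mathcal P(A,\Sigma)$,

$$\frac{\mathcal R_n}{\lambda_*}\le cQ^2U^{-r}+o(1)+\frac{2c}{\log2}\int_0^U\mathsf D\Big(uA,\ u^{-r}\Sigma+\frac{\tau}{\lambda_*}I\Big)\frac{du}u .$$

The integrand, including the factor $1/u$, is at most $\operatorname{Tr}A$. Also $\tau/\lambda_*\to0$. Let $n\to\infty$ by dominated convergence, then let $U\to\infty$, and apply Lemma 4(i).

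**Lower bound.** Assume $\operatorname{Tr}(A\#_w\Sigma)>0$. Use the family of Lemma 4(iii), with $d_j=\lfloor(na_j/\sigma_j^2)^{1-w}\rfloor$. By Assumption 3,

$$\frac{d_j}{a_j\mu_{2d_j}}\le\frac{2^{1/r}}{c_1}\,\frac n{\sigma_j^2}.$$

With $c'=\pi^{-2}(3+2^{1/r}/c_1)^{-1}$, Lemma 5 bounds the Bayes risk from below by

$$c'\sum_j\|v_j\|^2\frac{d_j\sigma_j^2}{n}\ge\Big(\frac{c'}4-o(1)\Big)\,n^{-w}\operatorname{Tr}(A\#_w\Sigma).$$

It remains to check that the prior concentrates on $\mathcal P(A,\Sigma)$. Let $\Gamma$ be the Gram matrix of $b_1,\dots,b_q$. If $\Gamma\preceq I$, then $H_\vartheta H_\vartheta^*\preceq A$, and Assumption 1 holds by the choice of $Q$. Now $\mathbb E\Gamma\preceq I/2$. Hoeffding's inequality, applied to each entry with deviation $1/(2q)$, gives

$$\mathbb P(\Gamma\not\preceq I)\le2q^2\exp\big(-\min_jd_j/(8q^2)\big)=o(n^{-w}).$$

In the minimax risk we may restrict to estimators bounded by $Q$. All targets $H_\vartheta\phi$ are bounded by a constant independent of $n$. So the event $\Gamma\not\preceq I$ contributes $o(n^{-w})$ to the Bayes risk. ∎

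**Proof of Corollary 1.** The equivalence follows from Theorem 2 and Lemma 4(ii).

The map $H_0\mapsto\mathsf D(H_0H_0^*,\Sigma)$ is a nonnegative infimum of continuous functions, so its zero set is a $G_\delta$. For density, it suffices to approximate a finite-rank operator $\sum_{j\le q}v_j\otimes f_j$. Choose successively $v_j'$ close to $v_j$ and outside

$$\operatorname{ran}\Sigma^{1/2}+\operatorname{span}(v_1',\dots,v_{j-1}').$$

This subspace is the range of a compact operator, so it is proper and has empty interior. The range of $\sum_jv_j'\otimes f_j$ then meets $\operatorname{ran}\Sigma^{1/2}$ only at 0. ∎

### A.7 Proofs of Theorem 3 and Proposition 1

**Upper bound in (a).** Apply (4) with $\lambda_m\asymp n^{-\zeta/r}$, which is possible because $\zeta<r$. The first term is $O(n^{\zeta-1})$. The summands with $\lambda_\ell\le n^{\zeta-1}$ also total $O(n^{\zeta-1})$, since each is at most $\lambda_\ell\|H\|_{\rm HS}^2$.

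For the other summands, put $\eta_\ell=\max\{\lambda_\ell,c_0\lambda_\ell^{-r}/n\}$. By monotonicity, homogeneity and Assumption 4, the $\ell$-th summand is at most

$$\eta_\ell\,\mathsf D\big(HH^*,E+(\tau/\eta_\ell)I\big)\le c_2\,\eta_\ell^{1-\theta}\tau^\theta .$$

Summing two geometric series, their total is at most a constant times

$$\big(n^{-\zeta/r}+n^{r(1-\zeta)-1}\big)^{1-\theta}\tau^\theta .$$

The first power of $n$ dominates, because $\zeta\le r/(1+r)$ and $r\le1$. Finally, $\zeta(1-\theta)/r+\theta=1-\zeta$.

**Upper bound in (b).** The middle term of (3) is at most $\mathbb E\|G\epsilon\|^2+Q^2/n$. So $\mathcal R_n\lesssim\omega(t)+t$ with $t=Q^2\log^3n/n$. By concavity and $\omega(1/n)\ge2/n$, this is $O(\omega(1/n)\log^3n)$. Moreover, (4) with $\lambda_m\asymp n^{-w}$ gives $\mathcal R_n\lesssim n^{-w}$.

**Lower bounds.** We append to a scalar problem a faint noiseless copy of the input features. This makes the signal exactly separable from the noise, but gives no information on the target.

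First, $d/2\le\operatorname{Tr}(C(C+\mu_dI)^{-1})\le\mathcal N(\mu_d)$, so Assumption 2 gives

$$\mu_d\le(2c_0/d)^{1/r}.\tag{11}$$

Let $1\le d\le n^{1-w}$ and $a=\eta\,d^{1+1/r}/n\le\eta$, where $\eta>0$ is a small constant. Let $g_0,g_1,\dots$ be orthonormal in $\mathcal Y$. With sums over $d<k\le2d$ and independent $\vartheta_k,\xi\sim\Lambda$, put

$$H=\sqrt{a/d}\,\sum_k(\vartheta_kg_0+g_k)\otimes u_k,\qquad\epsilon=\tfrac Q2\,\xi\,g_0 .$$

Then $\|H\|_{\rm HS}^2\le2a$, and Assumption 1 holds for small $\eta$. The coordinates of $y$ other than $\langle g_0,y\rangle$ are known functions of $x$. Hence Lemma 5 applies with $q=1$. With Assumption 3, it bounds the Bayes risk from below by a constant times $d/n$.

The filter $G=\sum_k(\vartheta_kg_0+g_k)\otimes g_k$ satisfies $GH=H$, $G\epsilon=0$ and $\|G\|_{\rm HS}^2\le2d$. Using either this filter or $G=0$ in (1),

$$\mathsf D(HH^*,E+tI)\le2\min\{a,dt\},\qquad\mathsf D(M,E+tI)\le2\min\{a\mu_d,dt\}.$$

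For (a), take $d=\lfloor n^\zeta\rfloor$. Then $a\le\eta\,d^{-\theta/(1-\theta)}$, so

$$2\min\{a,dt\}\le2a^{1-\theta}(dt)^\theta\le2\eta^{1-\theta}t^\theta .$$

For small $\eta$, all these distributions belong to $\mathcal P_\theta$.

For (b), take $d=\lfloor n\omega_n/2\rfloor$, which is at least 1 for large $n$. By (11), $a\mu_d\le d/n$ for small $\eta$. Since $\omega$ is concave and nondecreasing,

$$\mathsf D(M,E+tI)\le\omega(1/n)\min\{1,nt\}\le\omega(t).$$

So all these distributions belong to $\mathcal P_\omega$. In both cases $d/n$ has the announced order. ∎

**Proof of Proposition 1.** Norms of functions are taken in $L^2(\rho_{\mathcal X})$. Since $\operatorname{Tr}(A\Sigma)>0$, some unit eigenvector $v$ of $A$, with eigenvalue $a>0$, has $\sigma^2=\langle v,\Sigma v\rangle>0$. With $d=\lfloor n^{1-w}\rfloor$ and independent $\vartheta_k,\xi\sim\Lambda$, put

$$f=\frac{\sqrt a}2\Big(u_1+d^{-1/2}\sum_{d<k\le2d}\vartheta_ku_k\Big),\qquad h^*=fv,\qquad\epsilon=\xi\,\Sigma v/\sigma .$$

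These distributions belong to $\mathcal P(A,\Sigma)$, and $\|f\|^2\ge a\mu_1/4$.

The function $\tilde f=\langle v,\tilde h\rangle$ depends only on the inputs and on the scalars $\langle v,y_i\rangle=f(x_i)+\sigma\xi_i$. By Lemma 5, this scalar problem has Bayes risk at least a constant times $n^{-w}$. By (11), the possible $f$ form a closed convex set of squared diameter $O(n^{-w})$. Projecting $\tilde f$ on this set shows that $\|\tilde f-f\|^2\gtrsim n^{-w}$ with probability bounded away from zero.

Write $v=\hat Pv+(I-\hat P)v$, and note that $\|(I-\hat P)v\|=\|(I-\hat P)h^*\|/\|f\|$. Then

$$\|\tilde f-f\|\le\|\hat P(\tilde h-h^*)\|+\frac{\|\tilde h-h^*\|}{\|f\|}\,\|(I-\hat P)h^*\|\le\Big(1+\frac{\mathcal E(\tilde h)}{\|f\|^2}\Big)^{1/2}\mathcal E(\hat P\tilde h)^{1/2}.$$

The ridge estimator has squared empirical norm at most $Q^2$ and squared RKHS norm at most $Q^2/\lambda(n)$. Lemma 7, applied to the features as in (6), therefore gives $\mathcal E(\tilde h)\lesssim Q^2$ with probability tending to one. The claim follows. ∎

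### A.8 Auxiliary Results

**Lemma 6 (Operator Bernstein inequality).** *Let $X_1,\dots,X_n$ be independent centered operators between separable Hilbert spaces, with $\|X_i\|_\infty\le b$ and $\mathbb E\|X_i\|_{\rm HS}^2\le b^2$. Suppose that $\sum_i\mathbb E X_iX_i^*\preceq vI$ and $\sum_i\mathbb E X_i^*X_i\preceq vI$. For $s\ge1$, with probability at least $1-12ne^{-s}$,*

$$\Big\|\sum_iX_i\Big\|_\infty\le2\sqrt{vs}+3bs .$$

The Hilbert–Schmidt condition is automatic for vectors and for rank-one operators.

*Proof.* We use Theorem 7.3.1 of Tropp (2015), which extends to Hilbert spaces as in Minsker (2017). It states the following. If $V_1,V_2$ dominate the two variances and $v'=\max_i\|V_i\|_\infty$, then for $t\ge\sqrt{v'}+b/3$,

$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|_\infty>t\Big)\le4\,\frac{\operatorname{Tr}V_1+\operatorname{Tr}V_2}{v'}\exp\Big(-\frac{t^2/2}{v'+bt/3}\Big).$$

Take the exact variances, and raise the top eigenvalue of the first to $v'=v+b^2$. The prefactor is then at most $4(2n+1)$. Choose $t=\sqrt{2v's}+2bs/3$. ∎

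**Lemma 7 (Covariance operators).** *Let $z_1,\dots,z_n$ be independent vectors with $\|z_i\|\le b$, and let $V=\sum_i\mathbb E[z_i\otimes z_i]$. For $s\ge1$, with probability at least $1-12ne^{-s}$,*

$$\tfrac12V-32b^2sI\preceq\sum_iz_i\otimes z_i\preceq\tfrac32V+32b^2sI .$$

*Proof.* Put $g_i=(V+64b^2sI)^{-1/2}z_i$. Lemma 6 applies to $g_i\otimes g_i-\mathbb E[g_i\otimes g_i]$, with both parameters equal to $1/(64s)$. It bounds the norm of the sum by $1/4+3/64\le1/2$. ∎

**Verification of Example 1.** Write $\chi_j=\mathbf 1_{[z_j,1]}$. The first $p$ points $z_j$ are at distance at least $1/(2p)$ from each other and from the endpoints. For $\delta\le1/(2p)$, put

$$g_j=\delta^{-1}\big(\mathbf 1_{[z_j,z_j+\delta]}-\mathbf 1_{[z_j-\delta,z_j]}\big),\qquad G=\sum_{j\le p}\chi_j\otimes g_j .$$

We have $\langle g_j,\chi_i\rangle=(1-|z_i-z_j|/\delta)_+$. So $G\chi_i=\chi_i$ for $i\le p$, and $\|G\chi_i\|\le p$ for all $i$. Moreover, $\langle g_j,\epsilon\rangle$ is an average of increments of $\epsilon$ at lag $\delta$, so $\mathbb E\langle g_j,\epsilon\rangle^2\le\delta^{2\gamma}$. Since $\|g_j\|^2=2/\delta$,

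$$\mathsf D(HH^*,E+tI)\le(1+p)^24^{-p}+p^2\delta^{2\gamma}+2p^2t/\delta .$$

For small $t$, take $p=\lceil\log_2(1/t)\rceil$ and $\delta=t^{1/(2\gamma+1)}$. The bound is then $O\big(t^{2\gamma/(2\gamma+1)}\log^2(1/t)\big)$. For the other values of $t$, use $\mathsf D\le\|H\|_{\rm HS}^2$. ∎

## References

- T. W. Anderson. Estimating linear restrictions on regression coefficients for multivariate normal distributions. *Ann. Math. Statist.*, 1951.
- W. N. Anderson and R. J. Duffin. Series and parallel addition of matrices. *J. Math. Anal. Appl.*, 1969.
- T. Ando. Lebesgue-type decomposition of positive operators. *Acta Sci. Math. (Szeged)*, 1976.
- J. R. Berrendero, A. Cuevas and J. L. Torrecilla. On the use of reproducing kernel Hilbert spaces in functional classification. *JASA*, 2018.
- L. Breiman and J. H. Friedman. Predicting multivariate responses in multiple linear regression. *JRSS B*, 1997.
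- L. Brogat-Motte, A. Rudi, C. Brouard, J. Rousu and F. d'Alché-Buc. Vector-valued least-squares regression under output regularity assumptions. arXiv:2211.08958, 2022.
- F. Bunea, Y. She and M. H. Wegkamp. Optimal selection of reduced rank estimators of high-dimensional matrices. *Ann. Statist.*, 2011.
- A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*, 2007.
- C. Ciliberto, A. Rudi and L. Rosasco. A consistent regularization approach for structured prediction. *NeurIPS*, 2016.
- A. Delaigle and P. Hall. Achieving near perfect classification for functional data. *JRSS B*, 2012.
- J. Forster and M. K. Warmuth. Relative expected instantaneous loss bounds. *J. Comput. Syst. Sci.*, 2002.
- R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
- J. Jin, Y. Lu, J. Blanchet and L. Ying. Minimax optimal kernel operator learning via multilevel training. *ICLR*, 2023.
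- S. M. Kakade and D. P. Foster. Multi-view regression via canonical correlation analysis. *COLT*, 2007.
- F. Kubo and T. Ando. Means of positive linear operators. *Math. Ann.*, 1980.
- W. Leeb and E. Romanov. Optimal spectral shrinkage and PCA with heteroscedastic noise. *IEEE Trans. Inf. Theory*, 2021.
- Z. Li, D. Meunier, M. Mollenhauer and A. Gretton. Optimal rates for regularized conditional mean embedding learning. *NeurIPS*, 2022.
- H. Lian. Minimax prediction for functional linear regression with functional responses in reproducing kernel Hilbert spaces. *J. Multivariate Anal.*, 2015.
- Y. Liu. Sharp minimax rates for learning Lipschitz operators under product measures. arXiv:2612.00555, 2026.
- G. Luise, D. Stamos, M. Pontil and C. Ciliberto. Leveraging low-rank relations between surrogate tasks in structured prediction. *ICML*, 2019.
- T. Matsuda. Adapting to general quadratic loss via singular value shrinkage. arXiv:2205.13840, 2022.
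- S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.*, 2017.
- J. Mourtada, T. Vaškevičius and N. Zhivotovskiy. Distribution-free robust linear regression. *Math. Stat. Learn.*, 2021.
- W. Pusz and S. L. Woronowicz. Functional calculus for sesquilinear forms and the purification map. *Rep. Math. Phys.*, 1975.
- J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.
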